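# How Much Risk Aversion Can Regret-Minimizing Routing Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Even-Dar, and Ligett showed that regret-minimizing players in a nonatomic routing game approach equilibrium. Their players care only about average travel time. If players instead have a nonlinear, increasing disutility for travel time, the equilibria stay the same but regret changes. We ask which attitudes toward risk preserve convergence.

For polynomial latencies of degree $d$ and disutility $z^p$, convergence holds in every game if and only if $1\le p\le 1+1/d$. Throughout this closed window, regret bounds the excess Beckmann potential exactly as it does for risk-neutral players. Outside it, regret-minimizing players can spend almost every day on routes arbitrarily slower than equilibrium while a route of latency zero stands empty. In single-commodity games with paths of at most $n$ edges, the worst-case loss is $\Theta(n^\gamma)$, where $\gamma$ is $d$ times the distance from $p$ to the window. We also characterize all smooth convex disutilities that guarantee convergence, and show that the same window governs the price of total anarchy for weighted discrete users.

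**Key words and phrases:** regret minimization, risk aversion, Wardrop equilibria, routing games

## 1 Introduction

One of the main justifications of Wardrop equilibrium is a theorem of Blum, Even-Dar, and Ligett [6]. Suppose each driver does about as well in the long run as the best fixed route in hindsight. Then traffic is near equilibrium on almost all days, whatever algorithms the drivers use.

The hypothesis and the conclusion of this theorem ask different things of drivers' preferences. Equilibrium requires only that a driver prefer a shorter trip to a longer one. Regret averages over days, so it also assumes that she is indifferent between a steady forty minutes and an alternation of twenty and sixty. The standard way to drop this assumption is to give her an increasing *disutility* $u$ and let her minimize regret for the losses $u(\text{latency})$. Convex $u$ makes her risk-averse, and concave $u$ makes her risk-seeking.

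This change leaves every equilibrium in place. The network is deterministic, so the only risk a driver faces is the day-to-day variation created by the other drivers, and at equilibrium there is none. One might therefore expect risk attitude to be irrelevant in the long run.

**Our Contribution** We show that it is irrelevant only within a narrow window, which we determine exactly. Let the latencies be polynomials of degree at most $d$ with nonnegative coefficients, and let paths have at most $n$ edges. For $u(z)=z^p$, the results are as follows. The last column refers to single-commodity games and measures latency by its $p$-th power mean, as the players do.

| Exponent | Must play approach equilibrium? | Worst ratio to equilibrium latency |
|---|---|---|
| $0<p<1$ | no | $\Theta(n^{d(1-p)})$ |
| $1\le p\le 1+1/d$ | yes | $1$ |
| $p>1+1/d$ | no | $\Theta(n^{dp-d-1})$ |

For affine latencies the window ends at quadratic disutility. For the quartic latencies common in traffic engineering it ends at $p=5/4$. The risk-neutral players of [6] sit at its left endpoint.

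The positive result (Theorem 3.1) holds in all multicommodity congestion games. Players may have different disutilities, provided their relative risk aversion $zu''(z)/u'(z)$ stays in $[0,1/d]$. The negative results (Theorem 5.1) hold already for identical players in acyclic single-commodity networks.

Beyond power laws, Theorem 4.2 shows that a smooth convex $u$ guarantees convergence if and only if

$$\frac{u(z)-u(\lambda)}{z-\lambda}\le\Big(\frac z\lambda\Big)^{1/d}u'(\lambda)\qquad\text{for all } z>\lambda>0 .$$

Finally, for weighted discrete users, the price of total anarchy equals the pure price of anarchy inside the window and is unbounded outside it (Theorem 6.1).

### 1.1 Risk and potential functions

General convergence results for nonatomic games use a convex potential [13, 14] or a monotone cost map [11]. Nonlinear disutility destroys both, even inside the window.

To see this, put two pairs of parallel links in series, with $\ell(x)=x$ on each link and $u(z)=z^2$. Let $x_1,x_2$ and $y_1,y_2$ be the loads, and let $J$ be the Jacobian of the four path disutilities with respect to the path flows. The direction $v=(1,-1,-1,1)$ changes no load, so $Jv=0$. But the inner product of $v$ with the disutility vector is $2(x_1-x_2)(y_1-y_2)$, which is not constant. Hence $J$ is in general neither symmetric nor positive semidefinite on feasible directions.

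### 1.2 Where the window comes from

A risk-averse player may accept a poor average because every fixed route is occasionally jammed. To jam a route, however, many players must use its edges, and they pay for this. An edge carrying $X$ times its equilibrium load has up to $X^d$ times its equilibrium latency. The jam therefore deters in proportion to $X^{dp}$, while the total delay it inflicts is proportional to $X^{d+1}$. If this delay is spread thinly over many players, deterrence wins when $dp>d+1$.

For risk-seeking players the roles are reversed. A few of them jam many edges by taking one very long trip, which they mind relatively little.

### 1.3 Related work

The closest work is [6] and its extensions. Krichene, Drighès, and Bayen [14] bound the excess potential by the regret. Koessler, Scarsini, and Tomala [13] prove that regret-minimizing flows approach equilibrium in every nonatomic game with a convex potential. In routing, these results concern costs that add along a path.

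Nonadditive route costs were studied by Gabriel and Bernstein [10] and by Agdeppa, Yamashita, and Fukushima [1], who note the loss of monotonicity. Their concern is the existence, uniqueness, and computation of equilibria. Lianeas, Nikolova, and Stier-Moses [15] study risk aversion toward exogenous noise in latencies, which moves the equilibrium. Piliouras, Nikolova, and Shamma [19] show that risk attitude strongly affects the price of anarchy of atomic affine games with uncertain costs. Kesselheim and Kodric [12] bound the inefficiency of coarse correlated equilibria for risk-averse bidders in auctions. Weinstein [21] studies how monotone transformations of payoffs affect solution concepts in general games.

Particular learning rules with large fixed step sizes can be chaotic or inefficient in congestion games [18], as can risk-sensitive variants [16]. In our examples, by contrast, every player's regret vanishes. We know of no earlier work that determines which risk attitudes preserve the conclusion of [6].

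## 2 Preliminaries

### 2.1 Nonatomic congestion games

There is a finite set $E$ of edges and there are finitely many player types. Type $i$ has mass $a_i>0$, with $\sum_i a_i=1$, and a family $\mathcal P_i$ of subsets of $E$ called paths. Paths are labeled by their type and have at most $n$ edges. A game with one type is *single-commodity*.

A flow $f$ assigns masses $f_P\ge0$ with $\sum_{P\in\mathcal P_i}f_P=a_i$. The load of $e$ is $f_e=\sum_{P\ni e}f_P$, and the latency of $P$ is $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$.

Fix an integer $d\ge1$ and put

$$q=1+1/d .$$

All latency functions belong to the class $\mathcal L_d$ of continuous nondecreasing $\ell:[0,1]\to[0,\infty)$ for which $\ell(x)/x^d$ is nonincreasing on $(0,1]$. This class contains the polynomials of degree at most $d$ with nonnegative coefficients. A function in $\mathcal L_d$ that vanishes at some $x>0$ vanishes identically. If $x\ell(x)>0$, then

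$$\Big(\frac{\ell(y)}{\ell(x)}\Big)^{1/d}\le\frac yx\ \text{ for } y\ge x,\qquad \Big(\frac{\ell(y)}{\ell(x)}\Big)^{1/d}\ge\frac yx\ \text{ for } y\le x. \tag{2.1}$$

To avoid trivialities, we assume that no path has identically zero latency.

### 2.2 Equilibria and potential

The *cost* and the *gap* of a flow are

$$C(f)=\sum_e f_e\ell_e(f_e),\qquad \operatorname{gap}(f)=C(f)-\sum_i a_i\min_{P\in\mathcal P_i}\ell_P(f).$$

A flow is an *equilibrium* if its gap is zero. Flows of gap at most $\varepsilon$ are the average-$\varepsilon$-Nash flows of [6].

Let $\Lambda_e(x)=\int_0^x\ell_e$, let $\Phi(f)=\sum_e\Lambda_e(f_e)$, and let $\Phi^*=\min\Phi$. The equilibria are exactly the minimizers of $\Phi$, and they all have the same cost [4].

### 2.3 Regret under risk

For a sequence $z=(z^1,\dots,z^T)$, write $\langle z\rangle=\frac1T\sum_t z^t$ and $\|z\|_p=\langle |z|^p\rangle^{1/p}$. When flows $f^1,\dots,f^T$ are given, expressions such as $\langle C(f)\rangle$ and $\|\ell_P(f)\|_p$ refer to the corresponding sequences.

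Each type has a continuous, strictly increasing disutility $u_i:[0,\infty)\to\mathbb R$. The *certainty equivalent* of a sequence of latencies is $V_u(z)=u^{-1}(\langle u(z)\rangle)$.

**Definition 2.1.** A player of type $i$ who experiences latencies $c=(c^1,\dots,c^T)$ has *regret*

$$V_{u_i}(c)-\min_{P\in\mathcal P_i}V_{u_i}(\ell_P(f)).$$

Let $R(T)$ be the population average of the positive part of the regret. Play is *regret-minimizing* if $R(T)\to0$. It *approaches equilibrium* if $\langle\operatorname{gap}(f)\rangle\to0$.

Certainty equivalents serve only to express regret in units of time. Latencies in a given game are bounded, and $u_i$ and its inverse are uniformly continuous on compact intervals. So the positive part of a player's regret vanishes exactly when that of her usual per-step regret for the losses $u_i(\ell_P(f^t))$ does. Exponential weights over paths [9] achieves this.

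Averaging over the players of type $i$ shows that regret-minimizing play satisfies

$$\Big\langle\sum_{P\in\mathcal P_i}f_P\,u_i(\ell_P(f))\Big\rangle\le\Big\langle\sum_{P\in\mathcal P_i}g_P\,u_i(\ell_P(f))\Big\rangle+o(1) \tag{2.2}$$

for every fixed flow $g$.

Call $u$ *smooth* if it is twice continuously differentiable on $(0,\infty)$ with $u'>0$ there. Call a smooth $u$ *moderate* if $0\le zu''(z)/u'(z)\le1/d$ for all $z>0$. The function $z^p$ is moderate exactly when $1\le p\le q$.

If $u$ is moderate, then $u$ is convex. Also $y\mapsto u(y^{1/q})$ is concave, because its derivative at $y=z^q$ is $u'(z)z^{-1/d}/q$. Jensen's inequality gives the following instance of Pratt's comparison theorem [20]:

$$\|z\|_1\le V_u(z)\le\|z\|_q. \tag{2.3}$$

## 3 Infinitesimal users: Moderate risk aversion

The game with disutilities has no potential. Nevertheless, regret in that game controls the potential of the original game, with no loss.

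**Theorem 3.1.** *If every $u_i$ is moderate, then for every play and every $T$,*

$$\langle\Phi(f)\rangle-\Phi^*\le R(T).$$

*In particular, regret-minimizing play approaches equilibrium, and $\langle C(f)\rangle$ tends to the equilibrium cost.*

The proof rests on an inequality for a single edge. With $\|\cdot\|_1$ in place of $\|\cdot\|_q$, it would say only that $\Lambda_e$ is convex.

**Lemma 3.2.** *Let $\ell\in\mathcal L_d$ and $\Lambda(x)=\int_0^x\ell$. For every $x\in[0,1]$ and every sequence $y$ of loads,*

$$x\,\|\ell(y)\|_q\le\Lambda(x)+\langle y\ell(y)-\Lambda(y)\rangle .$$

*Proof.* Put $\Psi(v)=v\ell(v)-\Lambda(v)\ge0$ and $w=\ell(x)$. If $xw=0$, then $x=0$ or $\ell\equiv0$, and the left side is zero.

Otherwise, integration by parts and (2.1) give

$$\Psi(y^t)-\Psi(x)=\int_x^{y^t}v\,\mathrm d\ell(v)\ \ge\ \int_x^{y^t}x\Big(\frac{\ell(v)}w\Big)^{1/d}\mathrm d\ell(v)=\frac{xw}q\Big[\Big(\frac{\ell(y^t)}w\Big)^q-1\Big].$$

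This is valid for $y^t<x$ as well, since both the comparison of the integrands and the orientation are then reversed. Average over $t$ and put $N=\|\ell(y)\|_q/w$. We obtain

$$\langle\Psi(y)\rangle-\Psi(x)\ge xw\,\frac{N^q-1}{q}\ge xw\,(N-1).$$

Since $xw-\Psi(x)=\Lambda(x)$, this is the claim. □

*Proof of Theorem 3.1.* Let $g$ be an equilibrium. The population average of the players' mean latencies is $\langle C(f)\rangle$. Therefore

$$\begin{aligned}
\langle C(f)\rangle&\le R(T)+\sum_P g_P\,\|\ell_P(f)\|_q &&\text{(both halves of (2.3))}\\
&\le R(T)+\sum_e g_e\,\|\ell_e(f_e)\|_q &&\text{(Minkowski's inequality)}\\
&\le R(T)+\Phi(g)+\langle C(f)-\Phi(f)\rangle &&\text{(Lemma 3.2).}
\end{aligned}$$

Canceling $\langle C(f)\rangle$ proves the inequality.

Now let $F$ be either $\operatorname{gap}$ or $|C-C(g)|$. It is continuous on the compact set of flows and vanishes wherever $\Phi=\Phi^*$. So for each $\delta>0$ there is a constant $K_\delta$ with $F\le\delta+K_\delta(\Phi-\Phi^*)$. Hence $R(T)\to0$ implies $\langle F(f)\rangle\to0$. □

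The standard Frank–Wolfe estimate [8] turns this into a rate of the same form as Theorem 4.1 of [6].

**Corollary 3.3.** *Suppose also that all latency functions have slope at most $s$, and let $L=sn$. If $R(T)\le\varepsilon$, where $\varepsilon>0$, then both $\langle\operatorname{gap}(f)\rangle$ and the gap of the time-average flow are at most $\varepsilon+2\sqrt{\varepsilon L}$.*

*Proof.* Given a flow $f$, let $h$ route everyone along shortest paths under $f$. Then $\sum_e(h_e-f_e)^2\le\sum_e(h_e+f_e)\le2n$. For $0<\tau\le1$ it follows that

$$\Phi^*\le\Phi(f+\tau(h-f))\le\Phi(f)-\tau\operatorname{gap}(f)+\tau^2L .$$

By Theorem 3.1 and the convexity of $\Phi$, both quantities are at most $\varepsilon/\tau+\tau L$. Take $\tau=\min\{1,\sqrt{\varepsilon/L}\}$. □

**Remark 3.4.** Preferences entered only through (2.3). The results therefore hold if every player has her own way of valuing a sequence of latencies, not necessarily by expected disutility, as long as the value lies between the mean and the $q$-norm.

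## 4 Infinitesimal users: General risk aversion

We now determine exactly which smooth convex disutilities guarantee convergence.

**Definition 4.1.** A smooth convex disutility $u$ is *$d$-safe* if

$$u(z)-u(\lambda)\le u'(\lambda)\,(z/\lambda)^{1/d}\,(z-\lambda) \tag{4.1}$$

for all $z>\lambda>0$.

**Theorem 4.2.**

*(a) If every $u_i$ is $d$-safe, then regret-minimizing play approaches equilibrium in every game with latencies in $\mathcal L_d$.*

*(b) Let $u$ be smooth and convex but not $d$-safe. Then there are an acyclic single-commodity network, with latencies that are constants or multiples of $x^d$, and regret-minimizing algorithms for players with disutility $u$, whose play does not approach equilibrium.*

### 4.1 Safe disutilities

We first examine the cases of equality in (4.1).

**Lemma 4.3.** *Let $u$ be $d$-safe and let $\lambda>0$.*

*(i) For $0\le z<\lambda$, inequality (4.1) holds strictly.*

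*(ii) If (4.1) holds with equality for some $z>\lambda$, then $u''(\lambda)>0$.*

*Proof.* (i) Expanding (4.1) to second order as $z\downarrow\lambda$ gives $\lambda u''(\lambda)\le(2/d)u'(\lambda)$. This holds at every $\lambda>0$, so $u'(y)y^{-2/d}$ is nonincreasing. Thus $u'(y)\ge u'(\lambda)(y/\lambda)^{2/d}$ for $0<y\le\lambda$.

For $z<y<\lambda$, put $\bar y=z+\lambda-y$. Then $y\bar y>z\lambda$, so

$$\frac{u'(y)+u'(\bar y)}2\ge u'(\lambda)\Big(\frac{y\bar y}{\lambda^2}\Big)^{1/d}>u'(\lambda)\Big(\frac z\lambda\Big)^{1/d}.$$

Integrating over $y\in(z,\lambda)$ gives the claim.

(ii) The function $F(y)=u(y)+u'(y)(z/y)^{1/d}(z-y)$ is at least $u(z)$ on $(0,z)$, with equality at $\lambda$. Writing $X=(z/\lambda)^{1/d}>1$, we get

$$0=F'(\lambda)=u''(\lambda)X(z-\lambda)+u'(\lambda)\Big[1-X-\frac{X(z-\lambda)}{d\lambda}\Big].$$

The bracket is negative, so $u''(\lambda)>0$. □

*Proof of Theorem 4.2(a).* Let $\mu$ be any weak limit point of the empirical distributions of $f^1,\dots,f^T$. By compactness and the continuity of the gap, it suffices to show that a random flow $f\sim\mu$ is almost surely an equilibrium.

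Fix an equilibrium $g$. Let $g^i_e$ be the load that type $i$ puts on $e$, let $w_e=\ell_e(g_e)$, and let $E^+=\{e:g_ew_e>0\}$. On a path used by $g$, every edge outside $E^+$ has $\ell_e\equiv0$. In particular, the equilibrium latency $\lambda_i$ of type $i$ is positive. Define

$$U_i(Y)=\frac{u_i(\lambda_iY)-u_i(\lambda_i)}{\lambda_iu_i'(\lambda_i)} .$$

This function is convex. By convexity, (4.1), and Lemma 4.3(i),

$$Y-1\le U_i(Y)\le Y^{1/d}(Y-1)\qquad(Y\ge0), \tag{4.2}$$

and the upper bound is strict for $Y<1$. Put

$$A_i(f)=\lambda_i\sum_{P\in\mathcal P_i}f_P\,U_i\Big(\frac{\ell_P(f)}{\lambda_i}\Big),\qquad D_i(f)=\lambda_i\sum_{P\in\mathcal P_i}g_P\,U_i\Big(\frac{\ell_P(f)}{\lambda_i}\Big).$$

By (2.2), $\mathbb E A_i\le\mathbb E D_i$ for each $i$.

For $e\in E^+$, let $Y_e=\ell_e(f_e)/w_e$. We claim that every flow $f$ satisfies

$$\begin{aligned}
\sum_iD_i(f)&\le\sum_i\sum_{e\in E^+}g^i_ew_e\,U_i(Y_e)\\
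&\le\sum_{e\in E^+}g_ew_e\,Y_e^{1/d}(Y_e-1)\\
&\le\sum_{e\in E}f_e\,(\ell_e(f_e)-w_e)\\
&\le C(f)-C(g)\\
&\le\sum_iA_i(f).
\end{aligned}$$

The first line is Jensen's inequality on each path used by $g$, with weights $w_e/\lambda_i$. The second and fifth lines follow from (4.2). The third follows from (2.1) and the fact that $\ell_e(f_e)\ge w_e$ for $e\notin E^+$. The fourth holds because $g$ is an equilibrium, so that $\sum_ef_ew_e\ge\sum_ia_i\lambda_i=C(g)$.

Since $\mathbb E\sum_iA_i\le\mathbb E\sum_iD_i$, all five inequalities are almost surely equalities. Equality in the second line forces $Y_e\ge1$ on $E^+$. So almost surely $\ell_e(f_e)\ge w_e$ for every edge, and every path of type $i$ has latency at least $\lambda_i$.

It remains to show that, almost surely, every path of type $i$ used by $f$ has latency exactly $\lambda_i$. There are two cases.

- Suppose $u_i''(\lambda_i)>0$. Then $U_i(Y)>Y-1$ for $Y\ne1$, and the claim follows from equality in the fifth line.
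- Suppose $u_i''(\lambda_i)=0$. Equality in the second line and Lemma 4.3 give $Y_e=1$ whenever $g_e^iw_e>0$. Thus $D_i=0$ almost surely, and $\mathbb EA_i\le0$. Every term of $A_i$ is almost surely nonnegative, so every term vanishes, which is the claim. □

### 4.2 Unsafe disutilities

Our lower bounds use the familiar device of following a schedule until it is violated (see, e.g., [17]).

**Lemma 4.4.** *In a single-commodity game, let $h^1,\dots,h^\tau$ be flows with rational path masses. Suppose that for every path $Q$,*

$$\sum_{t=1}^\tau\sum_Ph^t_P\,u(\ell_P(h^t))\le\sum_{t=1}^\tau u(\ell_Q(h^t)). \tag{4.3}$$

*Then the players can be assigned finitely many algorithms, each regret-minimizing against every sequence of flows, whose joint play repeats $h^1,\dots,h^\tau$ forever.*

*Proof.* Let $N$ be a common denominator. Write each $h^t$ as a list of $N$ paths of mass $1/N$, and divide the players into $N$ equal cohorts. In the $j$-th repetition, cohort $b$ takes entry $b+j \bmod N$ of each list.

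Over $N$ repetitions, each player takes every entry of every list once. By (4.3), her total disutility in this period is at most that of any fixed path. Her cumulative regret for the losses $u(\ell_P)$ is therefore bounded above at all times.

Each player follows this schedule while the observed latencies agree with it. At the first disagreement she switches permanently to exponential weights. □

**The row network.** Fix integers $M>k\ge2$ and reals $\lambda,\kappa>0$. The network has vertex-disjoint *links* $e_{r,j}$, for rows $1\le r\le M$ and layers $1\le j\le k$. Each link has latency $(\lambda/k)(Mx)^d$.

Edges of latency zero join the source to the tail of each link in layer $1$, and the head of each link in layer $k$ to the sink. The head of $e_{r,j}$ is joined to the tail of every $e_{r',j+1}$. This edge has latency zero if $r'=r$. Otherwise it is a *crossover* and has constant latency $\kappa$.

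Every path has $2k+1$ edges. The $M$ paths without crossovers are called *straight*. The even flow $g$ over straight paths is an equilibrium of latency $\lambda$.

For each row $r$ we define a *jam* $h^r$. For each layer $j$ and each row $r'\ne r$, it sends mass $1/(k(M-1))$ along the path that uses row $r$ in layer $j$ and row $r'$ in all other layers. Links in row $r$ then have load $1/k$, and all other links have load $(k-1)/(k(M-1))$.

Put $X=M/k$. Under $h^r$, the straight path in row $r$ has latency $z$ and the other straight paths have latency $\lambda'$, where

$$z=\lambda X^d,\qquad\lambda'=\lambda\Big(\frac{M-X}{M-1}\Big)^d<\lambda .$$

Each player uses exactly one jammed link and at most two crossovers. Her latency is therefore greater than $\lambda'$ and at most

$$\lambda'+\frac{z-\lambda'}k+2\kappa. \tag{4.4}$$

In particular, a jam is not an equilibrium.

*Proof of Theorem 4.2(b).* Choose $z>\lambda$ violating (4.1). By continuity we may assume that $X=(z/\lambda)^{1/d}$ is rational. Let $k\to\infty$ through values for which $M=kX$ is an integer. Then $\lambda'\to\lambda$, and

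$$M\Big[u\Big(\lambda'+\frac{z-\lambda'}k\Big)-u(\lambda')\Big]\ \longrightarrow\ Xu'(\lambda)(z-\lambda)<u(z)-u(\lambda).$$

We can therefore fix a large $k$, and then a small $\kappa>0$, such that

$$u\Big(\lambda'+\frac{z-\lambda'}k+2\kappa\Big)<\frac1Mu(z)+\frac{M-1}Mu(\lambda'). \tag{4.5}$$

Consider the list consisting of the $M$ jams and $N_0$ copies of $g$. Against a straight path, the players do better in total on the jams, by (4.4) and (4.5), and they tie on the copies of $g$. Against a path with a crossover, they gain at least $u(\lambda+\kappa)-u(\lambda)>0$ on each copy of $g$. So (4.3) holds for large $N_0$.

Lemma 4.4 now gives regret-minimizing play in which a fixed positive fraction of the days are jams. □

**Corollary 4.5.** *A smooth convex disutility guarantees convergence for polynomial latencies of all degrees if and only if it is affine. The disutility $e^{\alpha z}$, for any $\alpha>0$, fails to guarantee convergence even for affine latencies.*

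*Proof.* Affine disutilities are $d$-safe for every $d$. Conversely, letting $d\to\infty$ in (4.1) gives $u(z)-u(\lambda)\le u'(\lambda)(z-\lambda)$, and convexity gives the reverse inequality. For the second statement, let $z\to\infty$ in (4.1). □

## 5 Risk attitude and the price of total anarchy

The play constructed above is at equilibrium on most days. For power laws outside the window, the failure can be much more severe.

Consider single-commodity games with $u(z)=z^p$. The population's certainty equivalent is

$$K_T=\Big\langle\sum_Pf_P\,\ell_P(f)^p\Big\rangle^{1/p}.$$

For $p\in[1,q]$, it tends to the equilibrium latency under regret-minimizing play, by the compactness argument in Theorem 3.1. In the next theorem, implied constants depend only on $p$, $d$, and $\eta$.

**Theorem 5.1.** *Let $p>0$ lie outside $[1,q]$, and put $\gamma=d\cdot\operatorname{dist}(p,[1,q])$.*

*(a) For every $\eta\in(0,1)$ and all large $n$, there is an acyclic single-commodity network with paths of at most $n$ edges, latencies that are constants or multiples of $x^d$, and equilibrium latency $1$, with the following property. For some regret-minimizing algorithms, play is periodic, and on at least a $1-\eta$ fraction of the days every player has latency $\Omega(n^\gamma)$ while some path has latency zero.*

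*(b) In every single-commodity game with latencies in $\mathcal L_d$ and equilibrium latency $\lambda$, regret-minimizing play satisfies $\limsup_TK_T\le O(n^\gamma)\,\lambda$.*

*Proof of (a).* Put $k=\lfloor(n-1)/2\rfloor$. By decreasing $\eta$, we may assume that it is rational and at most $6^{-p}$. In each case we give a list of flows satisfying (4.3) and apply Lemma 4.4.

*Case $p>q$.* Here $\gamma=d(p-1)-1$. Use the row network with $\lambda=1$ and

$$X=\lfloor\eta k^{p-1}/2\rfloor,\qquad M=kX,\qquad B=X^d/k=\Theta(k^\gamma),\qquad\kappa=2B .$$

Each of the $M$ jams occupies an $\eta/M$ fraction of the list. By (4.4), a player's latency in a jam is at most $1+B+4B\le6B$ for large $k$.

On the remaining days, the players spread evenly over $M'=\lceil MB^{-1/d}\rceil$ straight paths. Since $MB^{-1/d}=k^q\ge1$, their latency $(M/M')^d$ lies in $[2^{-d}B,B]$. For large $k$ we have $M'<M$, so some straight path is empty and has latency zero.

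The players' average disutility is at most $B^p+\eta(6B)^p\le2B^p$. A path with a crossover has disutility at least $(2B)^p\ge2B^p$ every day. A straight path has average disutility at least

$$\frac\eta MX^{dp}=\frac{\eta k^{p-1}}X\,B^p\ge2B^p .$$

This proves (4.3).

*Case $p<1$.* Here $\gamma=d(1-p)$. Take two rows of $k$ vertex-disjoint links, each with latency $(2kx)^d$. Add edges of latency zero from the source to every tail, from every head to the sink, and from the head of each link to the tail of the next link in its row.

A path traverses a nonempty interval of links in one row and has at most $2k+1$ edges. The even flow over the $2k$ single-link paths is an equilibrium of latency $1$. Put

$$X=\lfloor k^{1-p}/2\rfloor,\qquad B=X^d=\Theta(k^\gamma).$$

To jam a row, send mass $X/(2k)$ along its whole length, and spread everyone else evenly over the single-link paths of the other row. Each jammed link has latency $B$, and each other link has latency at most $2^d$. For large $k$, the players' average disutility on such a day is at most

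$$\frac X{2k}(kB)^p+2^{dp}\le\frac{B^p}4+2^{dp}\le\frac{3B^p}8 .$$

Each row is jammed on an $\eta/2$ fraction of the days.

Let $\beta=(\eta/8)^{1/p}B$. On the remaining days, the players spread evenly over $\lceil2k\beta^{-1/d}\rceil$ single-link paths. Since $2k\beta^{-1/d}\ge2k/X\ge1$, their latency lies in $[2^{-d}\beta,\beta]$. For large $k$, some link is empty.

The players' average disutility is at most $3\eta B^p/8+\beta^p=\eta B^p/2$. Every fixed path has latency at least $B$ on an $\eta/2$ fraction of the days. This proves (4.3). □

*Proof of (b).* Scale the latencies so that $\lambda=1$. Let $g$, $w_e$, $E^+$, and $Y_e$ be as in Section 4.1, and put $\theta=2^{p+1}n^{|p-1|}$.

Given a flow $f$, call $e$ *heavy* if $f_e>\theta g_e$, and *light* otherwise. Write $\ell_P(f)=H_P+S_P$, where $H_P$ is the contribution of the heavy edges and $S_P$ that of the light edges.

Put $\alpha=\min\{1,n^{p-1}\}$ and $\alpha'=\max\{1,n^{p-1}\}$. Any list of at most $n$ nonnegative numbers satisfies $\alpha\sum x_j^p\le(\sum x_j)^p\le\alpha'\sum x_j^p$. Hence

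$$\sum_Pg_PH_P^p\le\alpha'\sum_{e\text{ heavy}}g_e\ell_e(f_e)^p\le\frac{\alpha'}\theta\sum_ef_e\ell_e(f_e)^p\le\frac{\alpha'}{\alpha\theta}\sum_Pf_P\ell_P(f)^p .$$

The last coefficient equals $2^{-p-1}$. Combining this with (2.2) and $(H+S)^p\le2^p(H^p+S^p)$, and moving the heavy term to the left, gives

$$K_T^p\le2^{p+1}\Big\langle\sum_Pg_PS_P^p\Big\rangle+o(1). \tag{5.1}$$

A light edge has $\ell_e(f_e)\le\theta^dw_e$, so $S_P\le\theta^d$ on paths used by $g$. For $p<1$, this already gives $\limsup K_T=O(\theta^d)=O(n^\gamma)$.

Now let $p>q$. If $e\in E^+$ is light and $Y_e>1$, then $f_e>g_e$, and (2.1) gives

$$Y_e^{p-1}\le(f_e/g_e)^{\gamma+1}\le\theta^\gamma f_e/g_e .$$

Jensen's inequality on each path used by $g$, with weights $w_e$, now yields

$$\sum_Pg_PS_P^p\le\sum_{e\in E^+\text{ light}}g_ew_eY_e^p\le1+\theta^\gamma C(f).$$

Since $\langle C(f)\rangle\le K_T$, inequality (5.1) implies $K_T^p\le2^{p+1}(1+\theta^\gamma K_T)+o(1)$. Thus $\limsup K_T=O(\theta^{\gamma/(p-1)})=O(n^\gamma)$. □

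The *price of total anarchy* [7] is the worst ratio of $\limsup\langle C(f)\rangle$, under regret-minimizing play, to the minimum cost $\mathrm{OPT}$.

**Corollary 5.2.** *For single-commodity games with latencies in $\mathcal L_d$ and disutility $z^p$, the price of total anarchy equals the price of anarchy if $1\le p\le q$. It is $\Theta(n^{dp-d-1})$ if $p>q$, and $\Omega(n^{d(1-p)})$ if $p<1$.*

*Proof.* Latencies in $\mathcal L_d$ satisfy $\Phi\le C\le(d+1)\Phi$. So the equilibrium cost lies between $\mathrm{OPT}$ and $(d+1)\mathrm{OPT}$. Apply Theorems 3.1 and 5.1, using $\langle C(f)\rangle\le K_T$ for $p\ge1$. □

## 6 Discrete users: Weighted congestion games

Now let each $i$ be a single player of weight $a_i$, who chooses one path from $\mathcal P_i$ each day. Her regret is measured against the latencies she would have experienced by moving to a fixed path while the others kept their choices. As before, $R(T)$ is the weighted average of the positive parts of the regrets. Let $\mathrm{OPT}$ be the least cost of an assignment of paths.

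Let $\varphi_d$ be the positive root of $(1+x)^d=x^{d+1}$. For polynomial latencies of degree at most $d$ with nonnegative coefficients, Aland et al. [2] proved that the price of anarchy of pure equilibria in weighted congestion games is exactly $\varphi_d^{d+1}$. The same bound holds for risk-neutral regret minimizers [5]. A norm argument in the spirit of [3] extends it to the whole window.

**Theorem 6.1.** *Consider weighted games with such polynomial latencies. If every $u_i$ is moderate and $R(T)\to0$, then*

$$\limsup_T\,\langle C(f)\rangle\le\varphi_d^{d+1}\,\mathrm{OPT},$$

*and the constant is best possible. If $u_i(z)=z^p$ with $p\notin[1,q]$, then no constant bound holds, even for identical players in a single-commodity network.*

*Proof.* By splitting edges, we may assume $\ell_e(x)=b_ex^{j_e}$ with $0\le j_e\le d$. Let $o_e$ be the loads of an optimal assignment, and put $x_e=\|f_e\|_{j_e+1}$. Then $\langle C(f)\rangle=\sum_eb_ex_e^{j_e+1}$.

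A player who moves to her optimal path meets load at most $f_e^t+o_e$ on each of its edges. Since $j_eq\le j_e+1$, monotonicity of the norms and Minkowski's inequality give

$$\|(f_e+o_e)^{j_e}\|_q\le(x_e+o_e)^{j_e}.$$

Define $\psi_j(y)=(1+y^{1/(j+1)})^j$. The first two steps of the proof of Theorem 3.1 now yield

$$\langle C(f)\rangle\le R(T)+\sum_{e:\,o_e>0}b_eo_e^{j_e+1}\,\psi_{j_e}\big((x_e/o_e)^{j_e+1}\big).$$

The quantity $(1+y^{1/(j+1)})^{j+1}$ is at least $1$ and nondecreasing in $j$, and $\psi_j(y)$ is its $j/(j+1)$-th power. So $\psi_j\le\psi_d$ for $j\le d$. The binomial expansion shows that $\psi_d$ is increasing and concave, and that $\psi_d(y)/y$ is strictly decreasing.

The coefficients $b_eo_e^{j_e+1}$ sum to $\mathrm{OPT}$. By Jensen's inequality, the bounded sequence $y_T=\langle C(f)\rangle/\mathrm{OPT}$ satisfies

$$y_T\le R(T)/\mathrm{OPT}+\psi_d(y_T).$$

Every limit point $y$ thus has $y\le\psi_d(y)$, which means $y\le\varphi_d^{d+1}$.

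A repeated pure equilibrium has no regret under any increasing disutility, so tightness follows from [2].

For the last statement, take the schedules of Theorem 5.1(a) and regard each of the $N$ cohorts of Lemma 4.4 as one player. Moving to a path $Q$ cannot lower the load on any edge of $Q$, so her cumulative regret remains bounded above. Choose $N$ so that the even equilibrium flow is also an assignment of the $N$ players. Then $\mathrm{OPT}\le1$, while the average cost is $\Omega(n^\gamma)$. □

## 7 Conclusions

Wardrop equilibrium does not depend on risk attitude, but its justification by regret minimization does. For power-law disutilities, convergence is guaranteed exactly when relative risk aversion times the degree of the latencies lies between $0$ and $1$. The potential bound is undiminished at both ends of this window, and immediately outside it the price of total anarchy is unbounded.

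Several questions remain. Our lower bounds use algorithms built for the purpose. They show what the regret guarantee alone permits, and we do not know whether a standard rule such as exponential weights can behave as badly. The schedules of Section 5 also have large internal regret, so players who minimize internal regret may enjoy a wider window. Finally, we have not characterized nonconvex disutilities other than powers, or determined the growth rate outside the window for multicommodity games.
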